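# A Short Proof That Transposition Preserves the Handicap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Väliaho proved that the handicap of a sufficient matrix does not change when the matrix is transposed. We give a self-contained proof that consists of solving one system of linear equations and completing two squares. It shows that, for each $\kappa\geqslant 0$, a real square matrix belongs to the class $\mathbf P_*(\kappa)$ if and only if its transpose does.

## 1. INTRODUCTION

Sufficient matrices entered the theory of the linear complementarity problem through the work of Cottle, Pang, and Venkateswaran [1]. One calls $A\in\mathbb R^{n\times n}$ *column sufficient* if the products $x_i(Ax)_i$ can all be nonpositive only by all being zero, and *sufficient* if both $A$ and $A^T$ have this property.

Kojima, Megiddo, Noma, and Yoshise [4] introduced a quantitative condition. For $\kappa\geqslant0$, the class $\mathbf P_*(\kappa)$, written $\mathbf{SU}(\kappa)$ in [7], consists of the matrices $A$ such that

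$$(1+4\kappa)\sum_{i:\,x_i(Ax)_i>0}x_i(Ax)_i+\sum_{i:\,x_i(Ax)_i<0}x_i(Ax)_i\geqslant0\qquad\text{for all }x\in\mathbb R^n. \tag{1.1}$$

The least such $\kappa$ is the *handicap* $\hat\kappa(A)$. It governs the complexity bound of the interior point method of [4]. We put $\hat\kappa(A)=\infty$ if there is no such $\kappa$. The matrices with finite handicap are exactly the sufficient ones [4, 3, 6] (see [2] for a recent proof), but we shall not use this fact.

Our subject is Väliaho's theorem [7, Theorem 7.1] that

$$\hat\kappa(A)=\hat\kappa(A^T)\qquad\text{for every sufficient matrix }A. \tag{1.2}$$

The original proof is an induction on $n$. It rests on a formula for matrices of order two, an analysis of extremal vectors for matrices with positive principal minors, and a reduction of the remaining matrices by principal pivoting.

The closest earlier work, and the simplest proof known to us, is due to Ma, Végh, and Vladu [5, Theorems 1.1 and 2.6]. They show that $\hat\kappa(A)$ is finite exactly when the inverses $(I+DAD)^{-1}$ exist and are bounded as $D$ ranges over the positive diagonal matrices, and that then

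$$\sup_D\big\|(I+DAD)^{-1}\big\|_2=\frac{1+2\hat\kappa(A)}{\sqrt{1+4\hat\kappa(A)}}. \tag{1.3}$$

Transposition preserves the spectral norm, so (1.2) follows. On this route the work lies in establishing (1.3), which takes an upper bound valid for every $D$ and a matching lower bound.

We show that no second description of the handicap is needed. To verify (1.1) for $A^T$ at a given vector, it is enough to apply (1.1) for $A$ at one vector, found from a linear system, and to let a perturbation tend to zero. The proof uses no matrix norm, optimization over scalings, pivoting, or induction, and it quotes no result from the literature.

The individual tools are familiar. Diagonal scaling and diagonal shifts occur in [7, Theorems 3.4 and 3.6]. Our linear system has the form of the Newton systems of [4], which also underlie (1.3), and both its nonsingularity and the bounding of the products $x_i(Ax)_i$ at its solution follow the pattern of [4]. What we believe to be new is the reduction to a statement about column sums, together with the particular system (3.1) that proves this statement.

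Section 2 fixes the notation, Section 3 proves the inequality for column sums, and Section 4 deduces (1.2).

## 2. PRELIMINARIES

We write $e$ for the vector of ones and $x*y$ for the vector with components $x_iy_i$. Fix $\kappa\geqslant0$, put $t:=1+4\kappa$, and define

$$\varphi(s):=\begin{cases}ts,&s\geqslant0,\\ s,&s\leqslant 0,\end{cases}\qquad\qquad \Phi(w):=\sum_{i=1}^n\varphi(w_i)\quad(w\in\mathbb R^n).$$

The function $\Phi$ is continuous and strictly increasing in each component, and $\Phi(0)=0$. Condition (1.1) reads

$$\Phi(x*Ax)\geqslant0\qquad\text{for all }x\in\mathbb R^n. \tag{2.1}$$

## 3. AN INEQUALITY FOR COLUMN SUMS

**THEOREM 3.1.** *Let $B\in\mathbb R^{n\times n}$ satisfy $\Phi(x*Bx)>0$ for all $x\neq0$. Then the vector $c:=B^Te$ of its column sums satisfies $\Phi(c)\geqslant0$.*

*Proof.* Consider the linear system

$$(Bx)_i+|c_i|\,x_i=|c_i|-c_i,\qquad i=1,\dots,n. \tag{3.1}$$

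A solution of the corresponding homogeneous system has $x_i(Bx)_i=-|c_i|x_i^2\leqslant0$ for all $i$, so it is zero by hypothesis. Hence (3.1) has a solution $x$. Put $y:=Bx$ and

$$R:=\{i\mid c_i\geqslant0\},\qquad S:=\{i\mid c_i<0\},\qquad p:=\sum_{i\in R}c_i,\qquad q:=\sum_{i\in S}|c_i|,$$

so that $\Phi(c)=tp-q$. Since $\sum_iy_i=\sum_ic_ix_i$, adding the equations (3.1) and dividing by two gives

$$\sum_{i\in R}c_ix_i=q. \tag{3.2}$$

For $i\in R$ we have $y_i=-c_ix_i$, and $(x_i-t)^2\geqslant0$ yields

$$\varphi(x_iy_i)=-c_ix_i^2\leqslant t^2c_i-2tc_ix_i .$$

For $i\in S$ we have $y_i=|c_i|(2-x_i)$, and $(x_i-1)^2\geqslant0$ yields $x_iy_i\leqslant|c_i|$, whence

$$\varphi(x_iy_i)\leqslant t|c_i| .$$

Summing these bounds and using (3.2), we obtain

$$\Phi(x*y)\leqslant t^2p-2tq+tq=t\,\Phi(c). \tag{3.3}$$

The left side is nonnegative by hypothesis. ∎

## 4. THE HANDICAP OF THE TRANSPOSE

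**THEOREM 4.1.** *Let $A\in\mathbb R^{n\times n}$ and $\kappa\geqslant0$. Then $A\in\mathbf P_*(\kappa)$ if and only if $A^T\in\mathbf P_*(\kappa)$. Consequently $\hat\kappa(A)=\hat\kappa(A^T)$; in particular, this holds for every sufficient matrix.*

*Proof.* Let $A\in\mathbf P_*(\kappa)$, $u\in\mathbb R^n$, and $\epsilon>0$. Put $U:=\operatorname{diag}(u_1,\dots,u_n)$ and $B:=UAU+\epsilon I$. Then

$$x*Bx=(Ux)*A(Ux)+\epsilon\,x*x,\qquad B^Te=u*A^Tu+\epsilon e. \tag{4.1}$$

By the first identity, (2.1), and the strict monotonicity of $\Phi$, we have $\Phi(x*Bx)>0$ for all $x\ne0$. Theorem 3.1 and the second identity now give

$$\Phi(u*A^Tu+\epsilon e)\geqslant0 .$$

Letting $\epsilon\to0$, we get $\Phi(u*A^Tu)\geqslant0$. Since $u$ was arbitrary, $A^T\in\mathbf P_*(\kappa)$. The converse is the same statement applied to $A^T$. Thus $A$ and $A^T$ satisfy (1.1) for the same values of $\kappa$, and their handicaps agree. ∎

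This completes the proof of (1.2). Because sufficiency was never assumed, we also recover a result of Guu and Cottle [3], for which another direct proof is given in [2, Lemma 4.1].

**COROLLARY 4.1.** *For every $\kappa\geqslant 0$, each matrix in $\mathbf P_*(\kappa)$ is sufficient.*

*Proof.* If $x*Ax\leqslant0$ and $\Phi(x*Ax)\geqslant0$, then $x*Ax=0$. So the members of $\mathbf P_*(\kappa)$ are column sufficient, and by Theorem 4.1 so are their transposes. ∎

**REMARK 4.1.** The proof turns a vector $u$ violating (2.1) for $A^T$ into a vector violating (2.1) for $A$. Choose $\epsilon>0$ so small that $c=B^Te$ still has $\Phi(c)<0$. If (3.1) is nonsingular, let $x$ be its solution, and note that the derivation of (3.3) used no hypothesis on $B$. Otherwise let $x$ be a nonzero solution of the homogeneous system. In both cases $x\neq0$ and $\Phi(x*Bx)\leqslant0$, so by (4.1) the vector $Ux$ violates (2.1) for $A$.

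## REFERENCES

1. R. W. Cottle, J.-S. Pang, and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.* 114/115:231–249 (1989).
2. M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026).
3. S.-M. Guu and R. W. Cottle, On a subclass of $\mathbf P_0$, *Linear Algebra Appl.* 223/224:325–335 (1995).
4. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer-Verlag, Berlin, 1991.
5. H. Ma, L. A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).
6. H. Väliaho, $\mathbf P_*$-matrices are just sufficient, *Linear Algebra Appl.* 239:103–108 (1996).
7. H. Väliaho, Determining the handicap of a sufficient matrix, *Linear Algebra Appl.* 253:279–298 (1997).
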